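# The exact worst-case prediction variance of reduced rank regression with random projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced rank regression with random projection replaces a predictor matrix $X$ of rank $q$ by a randomized approximation $\tilde X$ of rank $k$. Its theory concerns the fitted values $\tilde X\tilde B$, whereas predictions are made with $X\tilde B$. We determine the cost of this difference. The variance of the unpenalized fit corresponds to $k$ parameters per response. For the prediction, the supremum over all designs is exactly $k+\frac{\pi}{4}E[\chi_k]E[\chi_{q-k}]$, which is of order $\sqrt{kq}$. It is approached by designs that are arbitrarily close to having rank $k$. We also find the exact worst-case constants for the pseudoinverse and the bias operator, give a dimension-free bound that is optimal for every spectral tail, and obtain matching bounds for the reduced rank estimator. Averaging $M$ unpenalized estimators divides the worst-case excess by exactly $M$. No spectral gap or oversampling is assumed.

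**MSC2020 subject classifications:** Primary 62H12; secondary 60B20, 65F55.

**Keywords and phrases:** Reduced rank regression, randomized singular value decomposition, oblique projection, integral geometry.

## 1. Introduction

Consider $n$ observations on $r$ responses and $p$ predictors, related by

$$Y=XB+\varepsilon. \tag{1}$$

The matrix $X\in\mathbb R^{n\times p}$ is fixed and has rank $q$, and $B\in\mathbb R^{p\times r}$ has rank $r_0\ge1$. The errors $\varepsilon_{ij}$ are independent and centered, with variances $\sigma_{ij}^2\le\sigma^2$.

Let $1\le k<q$. Draw a $p\times k$ standard Gaussian matrix $S$ independently of $\varepsilon$, and let the columns of $Q$ be an orthonormal basis of the range of $XS$. Guo, Balakrishnan and Bian [9] put $\tilde X=QQ^TX$ and minimize $\frac12\|Y-\tilde XB\|_F^2+\mu\|\tilde XB\|_*$. Their solution is

$$\tilde B=\tilde X^+\mathcal S_\mu(QQ^TY), \tag{2}$$

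where $\mathcal S_\mu$ replaces each singular value $\lambda$ of a matrix by $(\lambda-\mu)_+$.

The risk bounds in [9] are for $\tilde X\tilde B$. In the data analysis of that paper, however, $\tilde B$ multiplies predictors that have not been projected. Even on the training design this is a different operation. For $\mu=0$, the fit is $QQ^TY$, while the prediction is $TY$, where

$$T=X\tilde X^+$$

is an oblique projection. We ask how much noise this oblique projection can let through.

### 1.1. Existing work

Bunea et al. [3] and Chen et al. [5] analyzed reduced rank estimators that threshold the singular values of the least-squares fit. Slawski [16] and Thanei et al. [17] studied regression on $XS$ and its averaged version. Mor-Yosef and Avron [14] gave risk bounds for sketched principal components regression. In these works each least-squares step has an orthogonal projection as its hat matrix, so our question does not arise.

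Solutions computed from $\tilde X$ are used in inverse problems; see Xiang and Zou [19]. The closest results to ours are perturbative. Boutsidis and Magdon-Ismail [2] showed that $\tilde X^+y$ approximates the principal components solution after sufficiently many power iterations. The number required depends on the gap between the $k$th and $(k+1)$th singular values. Ito and Jin [12] bounded the error under the condition $\|X-\tilde X\|_2\le\lambda_k(X)/2$, which forces $T$ to be bounded.

The approximation $\tilde X$ itself is well understood. Halko et al. [10] bounded its error, and Witten and Candès [18] and Epperly and Webber [7] obtained sharp worst-case results for it. Gu [8] and Saibaba [15] treated singular values and subspace angles, and Kuczyński and Woźniakowski [13] treated power iteration from a single random vector. The standard bounds in [8, 10, 15] involve the pseudoinverse of a Gaussian block. When all $k$ directions are kept, as in (2), this block is square and its inverse has no finite mean. To our knowledge, the worst-case size of $T$ has not been determined before, even up to a constant.

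### 1.2. Main contributions of this work

Let

$$m_d=E[\chi_d]=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)},\qquad c_{k,q}=\frac\pi4\,m_km_{q-k}. \tag{3}$$

Then $\frac12\sqrt{k(q-k)}\le c_{k,q}\le\frac\pi4\sqrt{k(q-k)}$. Our main result is the identity

$$\sup_X E\|X\tilde X^+\|_F^2=k+c_{k,q},$$

valid for every $k<q$. The proof averages over circles of $k$-dimensional subspaces, and uses no perturbation bound.

We then show that $q$ can be replaced by an effective rank of the spectral tail. For (2) with equal error variances, the stochastic error of the fit is $O(\sigma^2r_0(r+k))$, and prediction adds about $\sigma^2r_0c_{k,q}$ in the worst case. Finally, we quantify how far averaging and power iteration reduce the excess.

### 1.3. Notation

We write $\lambda_i(C)$ for the $i$th largest singular value of $C$, and $\lambda_i=\lambda_i(X)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The Moore–Penrose inverse is $C^+$, and $P_{\mathcal E}$ is the orthogonal projection onto a subspace $\mathcal E$. The thin singular value decomposition of $X$ is $U\Lambda V^T$. We put $A=\Lambda^2=\mathrm{diag}(a_1,\dots,a_q)$.

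## 2. Prediction after random projection

Let

$$Z=T-QQ^T=(X-\tilde X)\tilde X^+.$$

Since $Q^TZ=0$ and $Z=ZQQ^T$, we have

$$\|T\|_F^2=k+\|Z\|_F^2,\qquad \|T\|_2^2=1+\|Z\|_2^2. \tag{4}$$

For $0<\delta\le1$, let $X_\delta$ be a design with fixed $U,V$ and with $A=\mathrm{diag}(I_k,\delta I_{q-k})$.

### 2.1. Least squares with single random projection

**Theorem 2.1.** *Let $1\le k<q\le\min(n,p)$, and take suprema over all $n\times p$ matrices of rank $q$. Then*

$$\sup_X E\|T\|_F^2=k+c_{k,q},\qquad \sup_X E\|T\|_2^2=1+c_{k,q}, \tag{5}$$

$$\sup_X\lambda_k^2\Big(E\|\tilde X^+\|_F^2-\sum_{i\le k}\lambda_i^{-2}\Big)=2c_{k,q},\qquad \sup_X\lambda_k^2E\|\tilde X^+\|_2^2=1+2c_{k,q}, \tag{6}$$

$$\sup_X\frac{E\|X-TX\|_F^2-\sum_{i>k}\lambda_i^2}{\lambda_{k+1}^2}=2c_{k,q},\qquad \sup_X\frac{E\|X-TX\|_2^2}{\lambda_{k+1}^2}=1+2c_{k,q}. \tag{7}$$

*All six suprema are approached by $X_\delta$ as $\delta\to0$.*

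For $\mu=0$ we have $X\tilde B-XB=T\varepsilon-(X-TX)B$. Hence, for every design,

$$E\|X\tilde B-XB\|_F^2\le(1+2c_{k,q})\lambda_{k+1}^2\|B\|_F^2+\sigma^2r(k+c_{k,q}),$$

and the variance term cannot be reduced. Exact principal components regression satisfies the same bound with $c_{k,q}$ replaced by zero. Similarly, (6) gives the exact worst-case increase in the variance of the coefficients.

**Remark 1.** As $\delta\to0$, $T$ converges almost surely to the principal components hat matrix, but its second moment does not. In this limit the excess comes from an event of probability of order $\delta$. Theorem 2.5 shows that, for other designs, an excess of order $\sqrt{kq}$ occurs with high probability.

**Remark 2.** No other distribution for a rank $k$ matrix $S$, chosen without knowledge of $X$, has smaller worst-case constants. Indeed, if $V$ is drawn uniformly, then the range of $V^TS$ is uniformly distributed, just as it is for Gaussian $S$.

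The dimension $q$ in (5) matters only when the small singular values decay slowly. For $q\ge5k$, define

$$b_j=\min(\lambda_j^2,\lambda_{5k}^2),\qquad q_*=\Big(\sum_{j=1}^qb_j\Big)^2\Big/\sum_{j=1}^qb_j^2 .$$

This is a variant of an effective rank used by Bartlett et al. [1]. It depends only on $\lambda_{5k},\dots,\lambda_q$, and $5k\le q_*\le q$.

**Theorem 2.2.** *There is an absolute constant $C_0$ such that every design with $q\ge5k$ satisfies*

$$E\|T\|_F^2\le C_0\sqrt{kq_*}.$$

*Conversely, for any prescribed $\lambda_{5k}\ge\dots\ge\lambda_q>0$, some design with these singular values has $E\|T\|_F^2\ge k+0.3\sqrt{kq_*}$.*

### 2.2. Reduced rank regression with single random projection

For the estimator (2), write

$$R_{\rm fit}=E\|\tilde X\tilde B-XB\|_F^2,\qquad R_{\rm pred}=E\|X\tilde B-XB\|_F^2,\qquad \beta^2=\|B\|_F^2\,E\|X-\tilde X\|_2^2.$$

**Theorem 2.3.** *Suppose that the errors are normal and that $\mu\ge3\sigma(\sqrt k+\sqrt r)$.*

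*(a) Put $\bar r=r_0+1$ if $\sigma_{ij}$ depends only on $j$, and $\bar r=r$ otherwise. Then $R_{\rm fit}\le\beta^2+9r_0\mu^2$, and*

$$R_{\rm pred}-R_{\rm fit}\le\Big(2\beta+\sigma\sqrt{\bar r\,E\|Z\|_F^2}\Big)^2\le\Big(2\beta+\sigma\sqrt{\bar r\,c_{k,q}}\Big)^2. \tag{8}$$

*(b) Suppose that $\sigma_{ij}=\sigma$ and $r_0<k$. Take $X=X_\delta$ and $B=\tau V_0W_0^T$, where $V_0$ consists of the first $r_0$ columns of $V$, and $W_0\in\mathbb R^{r\times r_0}$ has orthonormal columns. Then $\beta\to0$ as $\delta\to0$ for each $\tau$, and*

$$\liminf_{\tau\to\infty}\ \liminf_{\delta\to0}\ (R_{\rm pred}-R_{\rm fit})\ge\sigma^2r_0\,c_{k,q}.$$

In the setting of (b), the limiting excess therefore lies between $\sigma^2r_0c_{k,q}$ and $\sigma^2(r_0+1)c_{k,q}$. Thresholding reduces the multiplier of $c_{k,q}$ from $r$ to about $r_0$. The ratio $R_{\rm pred}/R_{\rm fit}$ is still unbounded as $q$ grows with $k$, $r$ and $\mu$ fixed.

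### 2.3. Averaged random projection

Let $T_1,\dots,T_M$ come from independent copies of $S$. The average of the $M$ unpenalized coefficient matrices has hat matrix $\bar T=M^{-1}\sum_mT_m$.

**Corollary 2.4.** *For every $M\ge1$,*

$$\sup_XE\|\bar T\|_F^2=k+\frac{c_{k,q}}M.$$

Thus $M$ of order $\sqrt{q/k}$ is necessary and sufficient for a variance of order $\sigma^2rk$ on all designs.

### 2.4. Random projection with power iterations

Let $T^{(s)}$ be defined as $T$, with $(XX^T)^sXS$ in place of $XS$.

**Theorem 2.5.** *For every design and every integer $s\ge0$,*

$$E\|T^{(s)}\|_F^2\le k\,(1+c_{k,q}/k)^{1/(s+1)}.$$

*If $q\ge18k$, there is a design for which, with probability at least $1-4e^{-k/2}$,*

$$|T^{(s)}y|^2\ge\frac1{676}\Big(\frac q{18k}\Big)^{1/(2s+2)}|y|^2\quad\text{for all $y$ in the range of $Q$}. \tag{9}$$

The worst-case variance factor is therefore of order $k(q/k)^{1/(2s+2)}$, and reducing it to $O(k)$ takes of order $\log(q/k)$ iterations. Because (9) holds in every direction, the amplification persists if $\tilde X$ is truncated to a lower rank before it is inverted.

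## 3. Illustrative examples

**Two predictors.** Let $k=1$, $q=2$ and $\delta=a_2/a_1$. Then $\|Z\|_F^2=(1-\delta)^2\delta x^2/(x^2+\delta^2)^2$, where $x$ is standard Cauchy. Differentiating $E[\delta^2/(x^2+\delta^2)]=\delta/(1+\delta)$ gives

$$E\|T\|_F^2=1+\frac12\Big(\frac{a_1-a_2}{a_1+a_2}\Big)^2.$$

The variance increases with the gap, and its limit agrees with $c_{1,2}=1/2$.

**A large design.** For $k=10$ and $q=10^4$, we have $c_{k,q}\approx242$. The prediction variance can be about 25 times the variance of the fit.

**Polynomial decay.** Let $\lambda_j^2=j^{-\alpha}$ with $\alpha$ fixed. If $\alpha>1$, then $q_*$ is of order $k$, and Theorem 2.2 gives $E\|T\|_F^2=O(k)$ for all $q$. If $1/2<\alpha<1$, it gives $O(k(q/k)^{1-\alpha})$.

## 4. Discussion

A risk bound for $\tilde X\tilde B$ does not carry over to $X\tilde B$, however accurate $\tilde X$ is. The excess can be avoided with one more multiplication by $X$, by regressing on $TX=X\tilde X^+\tilde X$ instead of $\tilde X$. The hat matrix is then an orthogonal projection, as in [14], and (7) gives the exact worst-case error of this replacement design.

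Three questions remain open. We do not know whether $\bar r=r$ is needed in (8) when the variances differ between observations. Corollary 2.4 covers only $\mu=0$. For $s\ge1$, Theorem 2.5 gives the order of the worst case but not its constant.

## Appendix A: Some useful lemmas

The matrix $G=V^TS$ is a $q\times k$ standard Gaussian matrix. Let $\mathcal G$ be its range, and set

$$P=P_{\mathcal G},\qquad \Pi=P_{A\mathcal G},\qquad K=(I-\Pi)A,\qquad N=\Pi A^{-1}.$$

Since $A^{-1}\mathcal G^\perp=(A\mathcal G)^\perp$, we have

$$K=K(I-P),\qquad N=NP. \tag{10}$$

Write $Q=UQ_0$, so that $Q_0$ spans $\Lambda\mathcal G$. Then $(Q_0Q_0^T\Lambda)^+=\Lambda Q_0(Q_0^TAQ_0)^{-1}Q_0^T=\Pi\Lambda^{-1}$. Therefore

$$\tilde X^+=V\Pi\Lambda^{-1}U^T,\qquad T=U\Lambda\Pi\Lambda^{-1}U^T,\qquad X-TX=U\Lambda(I-\Pi)V^T. \tag{11}$$

By (4),

$$\|Z\|_F^2=\mathrm{tr}(\Pi A\Pi A^{-1})-k=-\mathrm{tr}(KN). \tag{12}$$

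We write $G_{\le m}$ and $G_{>m}$ for the first $m$ rows of $G$ and the remaining rows, and $A_{>m}=\mathrm{diag}(a_{m+1},\dots,a_q)$.

**Lemma 1.** *Let $H$ be a $d\times l$ standard Gaussian matrix and let $t>0$.*

*(i) If $F$ is $L$-Lipschitz in the Frobenius norm, then $\Pr\{F(H)>EF(H)+Lt\}\le e^{-t^2/2}$.*

*(ii) For fixed $C$, $E\|CH\|_2\le\|C\|_F+\sqrt l\,\|C\|_2$.*

*(iii) If $d\ge l$, all singular values of $H$ lie within $\sqrt l+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.*

*(iv) If $d\ge l\ge2$, then $\Pr\{\|H^+\|_2\ge te\sqrt d/(d-l+1)\}\le t^{-(d-l+1)}$.*

*Proof.* For (iii), see [6]. For the rest, see Section 10 and Appendix A of [10]. □

**Lemma 2.** *Let $g$ be a standard normal vector. Let $v$ be uniform on the unit sphere of a $d$-dimensional subspace containing the row space of $C$. Then*

$$\sqrt{2/\pi}\,\|C\|_F\le E|Cg|=m_dE|Cv|.$$

*Proof.* The equality follows from polar coordinates. If $\|C\|_F=1$, concavity of the square root gives $E(\sum_i\lambda_i^2(C)g_i^2)^{1/2}\ge\sum_i\lambda_i^2(C)E|g_i|=\sqrt{2/\pi}$. □

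**Lemma 3.** *Let $f_1,f_2$ be linearly independent, and put $f(\theta)=f_1\cos\theta+f_2\sin\theta$. Let $d(\theta)$ be the component of $f'(\theta)$ orthogonal to $f(\theta)$. Define*

$$x_\theta=\frac{f(\theta)}{|f(\theta)|},\qquad y_\theta=\frac{d(\theta)}{|d(\theta)|},\qquad w_\theta=\frac{|d(\theta)|}{|f(\theta)|},\qquad \phi(\theta)=\int_0^\theta w_t\,dt.$$

*Then $x_\theta=x_0\cos\phi+y_0\sin\phi$ and $y_\theta=-x_0\sin\phi+y_0\cos\phi$. Moreover,*

$$\int_0^\pi w_\theta\,d\theta=\pi,\qquad \int_0^\pi e^{2i\phi}w_\theta\,d\theta=0,\qquad \int_0^\pi e^{2i(\theta+\phi)}w_\theta\,d\theta=0. \tag{13}$$

*Proof.* Identify the plane with $\mathbb C$ through the basis $(x_0,y_0)$. The real-linear map $e^{i\theta}\mapsto f(\theta)$ has positive determinant. So the argument of $f(\theta)$ increases, with speed $w_\theta$, from $0$ to $\pi$ on $[0,\pi]$. This proves everything except the last identity.

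The inverse map has the form $z\mapsto\alpha z+\gamma\bar z$ with $|\alpha|>|\gamma|$. Hence

$$e^{2i\theta}=\frac{\alpha z+\gamma}{\bar\gamma z+\bar\alpha},\qquad z=e^{2i\phi}.$$

Thus $e^{2i(\theta+\phi)}$ is a function of $z$ that is analytic on the closed unit disk and vanishes at zero. Its integral with respect to $d\phi=w_\theta\,d\theta$ is zero. □

The next lemma uses Crofton-type averaging. Its first identity is a special case of the Weyl group symmetry of spherical functions [11]. The product $m_km_{q-k}$ that results also appears in the volume of the Schubert hypersurface of the Grassmannian [4].

**Lemma 4.** *Given $\mathcal G$, let $u$ and $v$ be independent uniform unit vectors in $\mathcal G$ and $\mathcal G^\perp$. Put*

$$w=|Nu|\,|Kv|,\qquad x=Nu/|Nu|,\qquad y=Kv/|Kv|.$$

*Then $Ew=1$, and*

$$E\big[w(|Px|^2-|Py|^2)\big]=\frac{E[\mathrm{tr}K\,\mathrm{tr}N+\mathrm{tr}(KN)]}{k(q-k)}. \tag{14}$$

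*Proof.* Realize $\mathcal G$ as the span of the first $k$ columns of a Haar orthogonal matrix, with $u,v$ its $k$th and $(k+1)$th columns. Let $\mathcal G_0$ be the span of the first $k-1$ columns. The distribution is unchanged if $u,v$ are replaced by

$$u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=-u\sin\theta+v\cos\theta.$$

We may therefore average over $\theta\in[0,\pi]$ inside each expectation. A subscript $\theta$ marks the rotated quantities.

Apply Lemma 3 to the components $f_1,f_2$ of $Au,Av$ orthogonal to $A\mathcal G_0$. The range of $\Pi_\theta$ is $A\mathcal G_0\oplus\mathbb Rf(\theta)$, so $K_\theta v_\theta=d(\theta)$. The vector $A^{-1}u_\theta$ is orthogonal to $A\mathcal G_0$, and

$$\langle A^{-1}u_\theta,f(\theta)\rangle=\langle A^{-1}u_\theta,Au_\theta\rangle=1.$$

So $N_\theta u_\theta=f(\theta)/|f(\theta)|^2$. The quantities $x_\theta,y_\theta,w_\theta$ of the two lemmas thus agree, and (13) gives $Ew=1$.

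Next, $P_\theta-\frac12(u_\theta u_\theta^T-v_\theta v_\theta^T)$ does not depend on $\theta$. The second identity in (13) gives $\int_0^\pi(x_\theta x_\theta^T-y_\theta y_\theta^T)w_\theta\,d\theta=0$. Dropping the subscripts, we obtain

$$\begin{aligned}
\int_0^\pi(|Px|^2-|Py|^2)w\,d\theta
&=\frac12\int_0^\pi\big(\langle u,x\rangle^2+\langle v,y\rangle^2-\langle u,y\rangle^2-\langle v,x\rangle^2\big)w\,d\theta\\
&=\int_0^\pi\Big(\tfrac12\mathrm{Re}\,\zeta^2+\langle u,x\rangle\langle v,y\rangle+\langle u,y\rangle\langle v,x\rangle\Big)w\,d\theta,
\end{aligned}$$

where $\zeta=(u+iv)^T(x+iy)$. Since $\zeta_\theta=e^{-i(\theta+\phi)}\zeta_0$, the third identity in (13) removes the term in $\zeta^2$. The left side of (14) therefore equals

$$E\big[(u^TNu)(v^TKv)+(u^TKv)(v^TNu)\big].$$

Now use (10), together with $E[uu^T\mid\mathcal G]=P/k$ and $E[vv^T\mid\mathcal G]=(I-P)/(q-k)$. □

**Lemma 5.** $E[\mathrm{tr}K\,\mathrm{tr}N+\mathrm{tr}(KN)]\ge0$.

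*Proof.* The expression inside the expectation equals

$$2\sum_i\Pi_{ii}(1-\Pi_{ii})+\sum_{i\ne j}\frac{a_i}{a_j}\big[(1-\Pi_{ii})\Pi_{jj}-\Pi_{ij}^2\big].$$

It suffices to show that each square bracket has nonnegative mean.

Let $g_l^T$ be the rows of $G$. Fix $i\ne j$ and condition on all rows except the $i$th. The matrix $H=\sum_{l\ne i}a_l^2g_lg_l^T$ is almost surely invertible because $q-1\ge k$. Put $\eta=a_iH^{-1/2}g_i$ and $z=a_jH^{-1/2}g_j$. The Sherman–Morrison formula gives

$$1-\Pi_{ii}=\frac1{1+|\eta|^2},\qquad \Pi_{ij}=\frac{\eta^Tz}{1+|\eta|^2},\qquad \Pi_{jj}=|z|^2-\frac{(\eta^Tz)^2}{1+|\eta|^2}.$$

The conditional mean of the bracket is thus $z^TLz$, where

$$L=E\Big[\frac I{1+|\eta|^2}-\frac{2\eta\eta^T}{(1+|\eta|^2)^2}\Big].$$

Choose orthonormal coordinates in which the centered normal vector $\eta$ has independent entries. By sign symmetry, $L$ is diagonal. Gaussian integration by parts gives

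$$L_{ll}=E\Big[\frac\partial{\partial\eta_l}\frac{\eta_l}{1+|\eta|^2}\Big]=\frac1{E\eta_l^2}\,E\Big[\frac{\eta_l^2}{1+|\eta|^2}\Big]>0.\qquad\square$$

The lower bounds come from the event that $G_{\le k}$ is nearly singular. Write $G_{\le k}=(g,G')$, where $g$ is the first column. Let $\mathcal E\subset\mathbb R^k$ be the range of $G'$, with unit normal $e_*$, and decompose

$$g=G'\gamma+\xi e_*.$$

Then $\xi$ is standard normal and independent of $(G',\gamma,G_{>k})$. Put $\nu=(1,-\gamma^T)^T$ and $h=G_{>k}\nu$. For $k=1$, take $\mathcal E=\{0\}$ and $\nu=1$. We regard $\mathbb R^k$ and $\mathbb R^{q-k}$ as complementary coordinate subspaces of $\mathbb R^q$.

**Lemma 6.** *Let $A=\mathrm{diag}(I_k,\delta D)$ with $D$ positive and diagonal, and put $f_*=Dh/|Dh|$.*

*(i) Fix $(G',\gamma,G_{>k})$ and $t\in\mathbb R$, and set $\xi=\delta t|Dh|$. As $\delta\to0$,*

$$\Pi\to P_{\mathcal E}+\frac{(te_*+f_*)(te_*+f_*)^T}{1+t^2},\qquad \sqrt\delta\,U^TZU\to\frac t{1+t^2}\,e_*(D^{-1/2}f_*)^T.$$

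*If $D=I$, then also $Q_0Q_0^T\to P_{\mathcal E}+f_*f_*^T$.*

*(ii) If $F_\delta(G)\ge0$ and $\delta F_\delta\to F(t)$ under this substitution, then*

$$\liminf_{\delta\to0}EF_\delta\ge\frac1{\sqrt{2\pi}}E\Big[|Dh|\int_{\mathbb R}F(t)\,dt\Big].$$

*(iii) The vector $h/|\nu|$ is standard normal and independent of $\nu$, and $E|\nu|=\sqrt{\pi/2}\,m_k$. In particular, $E|h|/\sqrt{2\pi}=2c_{k,q}/\pi$.*

*Proof.* The space $\mathcal G$ is spanned by $G\nu=\xi e_*+h$ and the last $k-1$ columns of $G$. After multiplication by $A$ or $\Lambda$, those columns converge to a basis of $\mathcal E$. Also, $AG\nu=\delta|Dh|(te_*+f_*)$ and $\delta^{-1/2}\Lambda G\nu\to D^{1/2}h$. This gives both limits of projections. The limit of $Z$ follows from (11), since $\Lambda\to\mathrm{diag}(I,0)$ and $\sqrt\delta\Lambda^{-1}\to\mathrm{diag}(0,D^{-1/2})$.

For (ii), change variables from $\xi$ to $t$ and apply Fatou's lemma.

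The first claim of (iii) holds because $G_{>k}$ is independent of $\nu$. Given $G'$, we have $\gamma\sim N(0,(G'^TG')^{-1})$. By the distribution of Hotelling's statistic, $|\nu|^2$ is distributed as $(\chi_2^2+\chi_{k-1}^2)/\chi_2^2$, with independent chi-squared variables. This ratio is independent of its numerator, so $E[1/\chi_2]=E|\nu|\,E[1/\chi_{k+1}]$. Finally, $E[1/\chi_{d+1}]=1/m_d$ and $m_1=\sqrt{2/\pi}$. □

**Lemma 7.** *Assume the conditions of Theorem 2.3 and hold $Q$ fixed. Let $\Theta\in\mathbb R^{k\times r}$ have rank at most $r_0$, and put $W=Q^T\varepsilon$ and $\hat\Theta=\mathcal S_\mu(\Theta+W)$. Then $E\|\hat\Theta-\Theta\|_F^2\le9r_0\mu^2$. For every fixed $C$ with $k$ columns,*

$$(E\|C\hat\Theta\|_F^2)^{1/2}\le\|C\Theta\|_F+\sigma\sqrt{\bar r}\,\|C\|_F. \tag{15}$$

*Proof.* We use two standard properties of $\mathcal S_\mu$. As a proximal map, it is 1-Lipschitz in the Frobenius norm. Also, $\mathcal S_\mu(H)=H\Omega$, where $0\preceq\Omega\preceq I$ is supported on the right singular vectors of $H$ with singular value above $\mu$.

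Put $\kappa=\sqrt k+\sqrt r$ and $l=\min(k,r)$. Add independent noise to raise all error variances to $\sigma^2$. Jensen's inequality and Lemma 1(ii) then give $E\|W\|_2\le\sigma\kappa$. Since $\kappa^2\ge4l$, Lemma 1(i) yields

$$\Pr\{\|W\|_2>2\sigma\kappa\}\le e^{-2l},\qquad E(\|W\|_2-2\sigma\kappa)_+^2\le2\sigma^2e^{-2l}. \tag{16}$$

The matrix $W'=W-\mathcal S_\mu(W)$ has spectral norm at most $\mu$. So $\mathcal S_\mu(\Theta+W')-\Theta$ has rank at most $2r_0$ and spectral norm at most $2\mu$. Hence

$$\|\hat\Theta-\Theta\|_F\le\sqrt{8r_0}\,\mu+\sqrt l\,(\|W\|_2-\mu)_+.$$

By (16), the last term has root mean square at most $\sigma\le\mu/6$. This proves the first claim.

The inequality $\|C\hat\Theta\|_F\le\|C\Theta\|_F+\|CW\|_F$ gives (15) with $\bar r=r$.

Now suppose that $\sigma_{ij}$ depends only on $j$. The rows of $W$ are then independent and identically distributed, and the law of $W$ is invariant under left rotations. By the singular value decomposition of $C$ and Minkowski's inequality, it suffices to take $C=(1,0,\dots,0)$.

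Let $z^T$ be the first row of $W$, and let $Y'$ consist of the other rows of $\Theta+W$. Let $P_+$ project onto the right singular vectors of $Y'$ with singular value above $\mu/\sqrt2$. Let $z'$ be the point nearest to $(I-P_+)z$ in the centered ball of radius $\mu/\sqrt2$.

The matrix $Y'^TY'+z'z'^T$ preserves the kernel of $P_+$ and has norm at most $\mu^2$ there. Its eigenvectors with eigenvalue above $\mu^2$ are therefore orthogonal to $z'$. So if the first row of $\Theta+W$ is replaced by $z'^T$, the first row of the thresholded matrix is zero. The Lipschitz property gives

$$|C\hat\Theta|\le|C\Theta|+|z-z'|,\qquad |z-z'|^2\le|P_+z|^2+(|z|-\mu/\sqrt2)_+^2.$$

The projection $P_+$ is independent of $z$. Its rank is at most $l$, and at most $r_0$ when $\|W\|_2\le2\sigma\kappa$, because $2\sigma\kappa\le\mu/\sqrt2$. By (16),

$$E|z-z'|^2\le\sigma^2(r_0+le^{-2l}+2e^{-2l})\le\sigma^2(r_0+1).\qquad\square$$

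## Appendix B: Proofs of main theorems and corollaries

### B.1. Proof of Theorem 2.1

*Upper bound in (5).* By (10), (12) and Lemma 2,

$$\|Z\|_F^2=-\mathrm{tr}\big(PK\,(I-P)N\big)\le\|PK\|_F\|(I-P)N\|_F\le2c_{k,q}\,E\big[w\,|Py|\,|(I-P)x|\ \big|\ \mathcal G\big].$$

Now $2|Py|\,|(I-P)x|\le1-|Px|^2+|Py|^2$. Lemmas 4 and 5 give

$$E\|Z\|_F^2\le c_{k,q}\Big(1-E\big[w(|Px|^2-|Py|^2)\big]\Big)\le c_{k,q}.$$

*Upper bounds in (6) and (7).* Lemma 2 and $Ew=1$ give

$$E\big[\|K\|_F\|N\|_F\big]\le2c_{k,q}. \tag{17}$$

Let $\omega=\sum_{j>k}\Pi_{jj}=\sum_{i\le k}(1-\Pi_{ii})$. Then

$$\|K\|_F^2=\sum_ia_i^2(1-\Pi_{ii})\ge a_k^2\omega,\qquad \|N\|_F^2=\sum_j\frac{\Pi_{jj}}{a_j^2}\ge\frac\omega{a_{k+1}^2}.$$

By (11) and the Cauchy–Schwarz inequality,

$$\|\tilde X^+\|_F^2-\sum_{i\le k}\frac1{a_i}\le\sum_{j>k}\frac{\Pi_{jj}}{a_j}\le\sqrt\omega\,\|N\|_F\le\frac{\|K\|_F\|N\|_F}{a_k},$$

$$\|X-TX\|_F^2-\sum_{j>k}a_j\le\sum_{i\le k}a_i(1-\Pi_{ii})\le\sqrt\omega\,\|K\|_F\le a_{k+1}\|K\|_F\|N\|_F.$$

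Together with (17), these prove the Frobenius upper bounds.

*Spectral norms and sharpness.* Consider the three quantities

$$\|Z\|_2^2,\qquad a_k\|\tilde X^+\|_2^2-1,\qquad a_{k+1}^{-1}\|X-TX\|_2^2-1.$$

We have $\lambda_i(\tilde X)\le\lambda_i$, and $\lambda_i(X-TX)\ge\lambda_{i+k}$ because $TX$ has rank $k$. So each quantity is nonnegative and at most the corresponding normalized Frobenius excess. It remains to bound their means from below along $X_\delta$.

Apply Lemma 6(i) with $D=I$. It gives

$$\sqrt\delta\,U^TZU\to\frac{te_*f_*^T}{1+t^2},\qquad \sqrt\delta\,\Pi\Lambda^{-1}\to\frac{(te_*+f_*)f_*^T}{1+t^2},\qquad \Lambda(I-\Pi)\to\frac{e_*(e_*-tf_*)^T}{1+t^2}.$$

After multiplication by $\delta$, the three quantities therefore converge to $t^2/(1+t^2)^2$, $1/(1+t^2)$ and $1/(1+t^2)$. The integrals of these functions are $\pi/2$, $\pi$ and $\pi$. Lemma 6(ii) and (iii) give the lower bounds $c_{k,q}$, $2c_{k,q}$ and $2c_{k,q}$. □

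### B.2. Proof of Theorem 2.2

Put $m=5k$, $J=(AG)^+$, $s_1=\sum_jb_j$ and $s_2=\sum_jb_j^2$.

*A pointwise bound.* Split $A^{-1}=D_1+D_2$, where $D_1$ keeps the first $m$ diagonal entries. Since $\Pi=J^TG^TA$,

$$-\mathrm{tr}(K\Pi D_1)\le\|K\|_F\|J\|_F\|G_{\le m}\|_2.$$

Let $H=G_{>m}^TA_{>m}G_{>m}$. Then $\Pi D_2\Pi=J^THJ$ and $\mathrm{tr}(A\Pi D_2)\ge0$, so

$$-\mathrm{tr}(K\Pi D_2)\le\mathrm{tr}(A\Pi D_2\Pi)\le\|JA\|_F\|H\|_2\|J\|_F.$$

The last $q-k$ rows of the identity $K=A-AGJA$ show that

$$\lambda_{\min}(A_{>k}G_{>k})\,\|JA\|_F\le\|K\|_F+\|A_{>k}\|_F\le2\|K\|_F.$$

Here $\lambda_{\min}$ is the smallest singular value, and the last step is the Eckart–Young theorem. By (12),

$$\|Z\|_F^2\le\psi(G)\|K\|_F\|J\|_F,\qquad \psi(G)=\|G_{\le m}\|_2+\frac{2\|A_{>m}^{1/2}G_{>m}\|_2^2}{\lambda_{\min}(A_{>k}G_{>k})}. \tag{18}$$

*Averaging.* Append an independent standard normal column to form $\bar G=(G,g)$, and define $\psi(\bar G)$ by the same formula. Then $\psi(G)\le\psi(\bar G)$, and both are invariant under right rotations.

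Apply Lemma 3 to the components of the last two columns of $A\bar G$ orthogonal to its first $k-1$ columns. Here $w_0=|Kg|\,|J_k|$, where $J_k$ is the last row of $J$. Rotating the last two columns of $\bar G$ preserves its law, so (13) gives

$$E\big[\psi(G)|Kg|\,|J_k|\big]\le E[\psi(\bar G)w_0]=E\psi(\bar G).$$

By right rotation invariance of $G$, we may replace $J_k$ on the left by $u^TJ$, where $u$ is an independent uniform unit vector in $\mathbb R^k$. Lemma 2 and (18) then yield

$$E\|Z\|_F^2\le\frac\pi2\,m_k\,E\psi(\bar G). \tag{19}$$

*The mean of $\psi(\bar G)$.* By Lemma 1(ii),

$$E\|\bar G_{\le m}\|_2\le4\sqrt k,\qquad E\|A_{>m}^{1/2}\bar G_{>m}\|_2\le2\sqrt{s_1}.$$

The second norm is $\sqrt{a_m}$-Lipschitz and $a_m\le s_1$. By Lemma 1(i), its fourth moment is at most an absolute multiple of $s_1^2$.

Divide $\bar G_{>k}$ into consecutive blocks $H_1,\dots,H_L$ of $4k$ rows, discarding any remainder. Let $\alpha_l=a_{k+4kl}^2$. Then

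$$\lambda_{\min}^2(A_{>k}\bar G_{>k})\ge\sum_l\alpha_l\lambda_{\min}^2(H_l),\qquad s_2\le5k\alpha_1+4k\sum_l\alpha_l\le9k\sum_l\alpha_l.$$

Integrating Lemma 1(iv) gives $E\lambda_{\min}^{-2}(H_l)\le10/k$. Convexity of $x\mapsto1/x$ now gives

$$E\lambda_{\min}^{-2}(A_{>k}\bar G_{>k})\le\frac{10}{k\sum_l\alpha_l}\le\frac{90}{s_2}.$$

By the Cauchy–Schwarz inequality, $E\psi(\bar G)$ is at most an absolute multiple of $\sqrt k+\sqrt{q_*}$. The upper bound follows from (4), (19) and $q_*\ge5k$.

*The converse.* Let $D=\mathrm{diag}(b_{k+1},\dots,b_q)$ and $A=\mathrm{diag}(\delta^{-1}I_k,D)$. For small $\delta$, this design has the prescribed singular values. Rescaling $X$ does not change $Z$, so Lemma 6 applies. With $g$ standard normal in $\mathbb R^{q-k}$,

$$\liminf_{\delta\to0}E\|Z\|_F^2\ge\frac\pi4m_k\,E\frac{g^TDg}{|Dg|}\ge\frac\pi4m_k\frac{(E|D^{1/2}g|)^2}{E|Dg|}\ge\frac{m_k}2\,\frac{\mathrm{tr}D}{\|D\|_F}.$$

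The last two steps use the Cauchy–Schwarz inequality and Lemma 2. We have $\mathrm{tr}D\ge4s_1/5$, $\|D\|_F^2\le s_2$ and $m_k\ge\sqrt{2k/\pi}$. So the right side exceeds $0.3\sqrt{kq_*}$. □

### B.3. Proof of Theorem 2.3

Let $\Theta=Q^TXB$ and $\hat\Theta=\mathcal S_\mu(Q^TY)$. Then $\tilde X\tilde B=Q\hat\Theta$ and $X\tilde B=Q\hat\Theta+ZQ\hat\Theta$. Decomposing along the range of $Q$ and its orthogonal complement gives

$$\begin{aligned}
R_{\rm fit}&=E\|\hat\Theta-\Theta\|_F^2+E\|(X-\tilde X)B\|_F^2,\\
R_{\rm pred}&=E\|\hat\Theta-\Theta\|_F^2+E\|ZQ\hat\Theta-(X-\tilde X)B\|_F^2.
\end{aligned} \tag{20}$$

(a) Apply Lemma 7 conditionally on $S$, with $C=ZQ$. Since $C\Theta=(X-\tilde X)\tilde X^+\tilde XB$, we have $E\|C\Theta\|_F^2\le\beta^2$. The claims follow from (20), Minkowski's inequality and Theorem 2.1.

(b) The block $G_{\le k}$ is almost surely invertible, so $\|X_\delta-\tilde X_\delta\|_2\to0$ almost surely. This norm is at most one, and hence $\beta\to0$. By (20), it suffices to bound the mean of

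$$F_\delta=\|ZQ\hat\Theta-(X-\tilde X)B\|_F^2$$

from below.

Let $I_0$ consist of the first $r_0$ columns of $I_q$, and put $\varepsilon'=U^T\varepsilon$. The matrix $U^TY=\tau I_0W_0^T+\varepsilon'$ does not depend on $\delta$. Define $Y_*=(P_{\mathcal E}+f_*f_*^T)U^TY$. Under the substitution of Lemma 6(i),

$$\delta F_\delta\to\frac{t^2}{(1+t^2)^2}\,|f_*^T\mathcal S_\mu(Y_*)|^2.$$

Lemma 6(ii), followed by Fatou's lemma over $\varepsilon$, gives

$$\liminf_{\delta\to0}EF_\delta\ge\frac\pi{2\sqrt{2\pi}}\,E\big[|h|\,|f_*^T\mathcal S_\mu(Y_*)|^2\big]. \tag{21}$$

Write $\mathcal S_\mu(Y_*)=Y_*\Omega$ as in Lemma 7. Since $\|Y_*(I-\Omega)\|_2\le\mu$,

$$\tau\,\|P_{\mathcal E}I_0W_0^T(I-\Omega)\|_2\le\mu+\|\varepsilon'\|_2.$$

The hyperplane $\mathcal E$ is uniformly distributed in $\mathbb R^k$ and $r_0<k$. So $P_{\mathcal E}I_0$ almost surely has full column rank, and $\Omega W_0\to W_0$ as $\tau\to\infty$. Consequently,

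$$|f_*^T\mathcal S_\mu(Y_*)|\ge|f_*^T\varepsilon'\Omega W_0|\to|f_*^T\varepsilon'W_0|.$$

Given $G$, the limit has second moment $\sigma^2r_0$. Apply Fatou's lemma in (21) and use Lemma 6(iii) to obtain the lower bound $\sigma^2r_0c_{k,q}$. □

### B.4. Proof of Corollary 2.4

Changing the signs of rows of $G$ shows that $E\Pi$ is diagonal, a fact also used in [16, 17]. It therefore commutes with $\Lambda$, and $ET=U(E\Pi)U^T$ by (11). The diagonal entries of $E\Pi$ lie in $[0,1]$ and sum to $k$, so $\|ET\|_F^2\le k$. By independence,

$$E\|\bar T\|_F^2=\Big(1-\frac1M\Big)\|ET\|_F^2+\frac1ME\|T\|_F^2\le k+\frac{c_{k,q}}M.$$

Along $X_\delta$, bounded convergence gives $E\Pi\to\mathrm{diag}(I_k,0)$, while $E\|T\|_F^2\to k+c_{k,q}$. So the bound is attained in the limit. □

### B.5. Proof of Theorem 2.5

The argument for (11) gives $T^{(s)}=U\Lambda\Pi'\Lambda^{-1}U^T$, where $\Pi'$ projects onto $A^{s+1}\mathcal G$. The weights $\pi_{ij}=E[(\Pi'_{ij})^2]/k$ sum to one. Apply Jensen's inequality, and then (5) with $A^{s+1}$ in place of $A$:

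$$\frac{E\|T^{(s)}\|_F^2}k=\sum_{i,j}\pi_{ij}\frac{a_i}{a_j}\le\Big(\sum_{i,j}\pi_{ij}\frac{a_i^{s+1}}{a_j^{s+1}}\Big)^{1/(s+1)}\le\Big(1+\frac{c_{k,q}}k\Big)^{1/(s+1)}.$$

For the lower bound, put $q'=q-9k\ge9k$. Take $A=\mathrm{diag}(I_{9k},\rho I_{q'})$ with $\rho^{s+1}=3\sqrt{k/q'}$. By Lemma 1(iii) with $t=\sqrt k$, with probability at least $1-4e^{-k/2}$, both

$$\alpha_1=|G_{\le9k}v|^2\qquad\text{and}\qquad\alpha_2=\rho^{2s+2}|G_{>9k}v|^2$$

lie in $[k,25k]$ for every unit vector $v$. On this event,

$$\|\tilde X\|_2^2=\max_v\frac{\alpha_1+\alpha_2}{\alpha_1+\alpha_2/\rho}\le26\rho.$$

Every vector $z$ in the row space of $\tilde X$ is a multiple of some $VA^{s+1}Gv$, so

$$|Xz|^2\ge\frac{\alpha_1}{\alpha_1+\alpha_2}|z|^2\ge\frac{|z|^2}{26}.$$

For $y$ in the range of $Q$, take $z=\tilde X^+y$. Then $|y|^2\le26\rho|z|^2\le676\rho\,|T^{(s)}y|^2$. Since $q'\ge q/2$, this proves (9). □

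## References

[1] Bartlett, P.L., Long, P.M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117: 30063–30070.

[2] Boutsidis, C. and Magdon-Ismail, M. (2014). Faster SVD-truncated regularized least-squares. arXiv:1401.0417.

[3] Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, 39: 1282–1309.

[4] Bürgisser, P. and Lerario, A. (2016). Probabilistic Schubert calculus. arXiv:1612.06893.

[5] Chen, K., Dong, H. and Chan, K.S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 100: 901–920.

[6] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1, pages 317–366. Elsevier.

[7] Epperly, E.N. and Webber, R.J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

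[8] Gu, M. (2015). Subspace iteration randomization and singular value problems. *SIAM Journal on Scientific Computing*, 37: A1139–A1173.

[9] Guo, W., Balakrishnan, N. and Bian, M. (2021). Reduced rank regression with matrix projections for high-dimensional multivariate linear regression model. *Electronic Journal of Statistics*, 15: 4167–4191.

[10] Halko, N., Martinsson, P.G. and Tropp, J.A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53: 217–288.

[11] Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press.

[12] Ito, K. and Jin, B. (2019). Regularized linear inversion with randomized singular value decomposition. arXiv:1909.01947.

[13] Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13: 1094–1122.

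[14] Mor-Yosef, L. and Avron, H. (2019). Sketching for principal component regression. arXiv:1803.02661.

[15] Saibaba, A.K. (2018). Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms. arXiv:1804.02614.

[16] Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 12: 3673–3712.

[17] Thanei, G.-A., Heinze, C. and Meinshausen, N. (2017). Random projections for large-scale regression. In: *Big and Complex Data Analysis*, pages 51–68. Springer.

[18] Witten, R. and Candès, E. (2013). Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. arXiv:1308.5697.

[19] Xiang, H. and Zou, J. (2013). Regularization with randomized SVD for large-scale discrete inverse problems. *Inverse Problems*, 29: 085008.
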